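# Identification of dependent clocks from copulas in time-changed Brownian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d\ge2$ independent Brownian motions, each run on its own clock, where the clocks form a multivariate subordinator independent of the Brownian motions. Panov and Sirotkin asked how the Lévy copula of such a process is related to the Lévy copula of the clocks. Assuming that every clock has jumps, we prove that within this model the Lévy copula of the process determines the $j$-th marginal Lévy measure up to scale if and only if the $j$-th Brownian motion has non-zero drift and the $j$-th clock is not decoupled from the others. For a clock of infinite activity, decoupled means independent. When both conditions hold for all $j$, the whole Lévy measure of the clocks is determined up to scale, and hence so is their Lévy copula. If the drifts are non-zero, the margins are continuous and no clock is independent of the others, then the ordinary copula at a single time determines the law of the clocks up to scale. Under an additional logarithmic moment condition, this law can be estimated consistently from ranks. We also characterize the Lévy copulas of clocks that always dominate the Lévy copula of the absolute jumps of the process.

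## 1. Introduction

Sklar's theorem splits the law of a random vector into its margins and a copula, and any copula can be combined with any margins. For a Lévy process $X$, the copula $C_s$ of $X(s)$ is less convenient. It usually changes with $s$, and infinite divisibility restricts the margins that can go with it. The Lévy copula restores the splitting at the level of Lévy measures, see Cont and Tankov (2004) and Kallsen and Tankov (2006).

Another source of dependence is the multivariate subordination of Barndorff-Nielsen, Pedersen and Sato (2001). Its basic instance is

$$X_j(s)=\mu_jT_j(s)+\sigma_jW_j(T_j(s)),\qquad j=1,\dots,d,\tag{1}$$

where $\sigma_j>0$, the $W_j$ are independent standard Brownian motions, and $T=(T_1,\dots,T_d)$ is a subordinator independent of them. In finance, $X$ represents returns and the *clocks* $T_j$ represent business times.

Panov and Sirotkin (2015) combined the two concepts. They specified $T$ through a Lévy copula, derived a series representation, and fitted (1) to stock data. In their last subsection they asked how the Lévy copula of $X$ compares with that of $T$.

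The aim of the present paper is to answer this question. The Lévy copula of $X$ depends on both the Lévy copula and the margins of $T$, so one would not expect to recover the former without knowing the latter. This expectation is correct without drift, but it fails with drift. We prove the following, with no parametric or smoothness assumptions on $T$. Here "determines" always means within the class (1).

1. Suppose that every clock has jumps. The Lévy copula of $X$ determines the Lévy measure of $X_j$ up to scale if and only if $\mu_j\neq0$ and $T_j$ is not decoupled in the sense of Definition 5.1. If this holds for all $j$, it determines the Lévy measure of $T$ up to scaling of the coordinates (Theorem 5.2).
2. Suppose that all $\mu_j\ne0$ and no clock is independent of the others. Among models with continuous margins, a single copula $C_s$ then determines the law of $T(s)$ up to scaling of the coordinates (Theorem 6.1). The drift condition cannot be dropped.
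3. Under the assumptions of item 2 and a logarithmic moment condition, the normalized law of $T(1)$ can be estimated consistently from ranks. All but countably many normalized marginal quantiles of $X(1)$ are recovered at the rate $n^{-1/2}(\log n)^{5/2}$ (Theorem 7.1).
4. The Lévy copula of the absolute jumps of $X$ lies below the Lévy copula of $T$, for all margins of $T$, if and only if the latter copula is concave in each variable (Theorem 4.2).

The idea behind the first three results is as follows. The values $x$ and $-x$ of $X_1$ carry the same information about $T_1$, so they induce the same conditional law of the other coordinates. Equality of conditional laws is visible in the copula. The densities at $x$ and $-x$ have the ratio $\exp(2\mu_1x/\sigma_1^2)$, so the Jacobian of the pairing reveals $x$ up to scale. The difficulty is that conditional laws may also repeat at other points, which could allow a second pairing. Lemmas 5.3 and 6.2 exclude this.

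Sections 2 and 3 recall Lévy copulas and earlier work on the recovery of clocks. Section 4 collects properties of the model. The main results are in Sections 5 and 6, and Section 7 applies them to estimation.

## 2. Lévy copulas

Put $I(a)=(a,\infty)$ for $a>0$ and $I(a)=(-\infty,a]$ for $a<0$.

**Definition 2.1.** The *tail integrals* of a Lévy measure $\nu$ on $\mathbb R^d$ are

$$U^J(a)=\Big(\prod_{j\in J}\operatorname{sgn}a_j\Big)\,\nu\{x:\ x_j\in I(a_j),\ j\in J\},\qquad a\in(\mathbb R\setminus\{0\})^J,$$

where $\emptyset\ne J\subset\{1,\dots,d\}$. We write $U_j=U^{\{j\}}$, and $\nu_j$ for the marginal Lévy measures.

A Lévy copula is a grounded, $d$-increasing function with uniform one-dimensional margins, finite except at $(\infty,\dots,\infty)$. By Theorem 3.6 of Kallsen and Tankov (2006), for every $\nu$ there is a Lévy copula $F$, with margins $F^J$, such that

$$U^J(a)=F^J\big((U_j(a_j))_{j\in J}\big)\quad\text{for all }J\text{ and }a.\tag{2}$$

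It is unique on the product of the closed ranges of the $U_j$.

For subordinators one uses *positive* Lévy copulas, defined on $[0,\infty]^d$. They are 1-Lipschitz in each variable on $[0,\infty)^d$. Any positive Lévy copula and any marginal subordinators define a multivariate subordinator through (2), see Cont and Tankov (2004, Chapter 5).

**Definition 2.2.** Two Lévy processes with Lévy measures $\nu,\tilde\nu$ have *the same Lévy copula* if $U_j$ and $\tilde U_j$ have the same range for each $j$, and (2) holds for both with the same $F$.

The condition on the ranges ensures that the two copulas are determined on the same set. In model (1) it is automatic when all clocks have infinite activity.

**Lemma 2.3.** *Let all $\nu_j,\tilde\nu_j$ have positive continuous densities on $\mathbb R\setminus\{0\}$. The Lévy copulas are the same if and only if $\tilde\nu$ is the image of $\nu$ under $x\mapsto(g_1(x_1),\dots,g_d(x_d))$ for some increasing homeomorphisms $g_j$ of $\mathbb R$ with $g_j(0)=0$. In that case each $g_j$ is $C^1$, with $g_j'>0$, outside the origin.*

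*Proof.* On each open half-line, $U_j$ and $\tilde U_j$ are $C^1$ with negative derivative. If the Lévy copulas are the same, put $g_j=\tilde U_j^{-1}\circ U_j$ and $g_j(0)=0$. By (2), the image of $\nu$ has the same tail integrals as $\tilde\nu$. Products of sets of the form $I(a)$, $\mathbb R$ or $\emptyset$ form a generating $\pi$-system. Hence the two measures agree on each half-space $\{x_j\in I(a)\}$, where they are finite, and therefore on $\mathbb R^d\setminus\{0\}$.

Conversely, such maps give $\tilde U^J((g_j(a_j))_j)=U^J(a)$. So the ranges agree, the same $F$ can be used, and $g_j=\tilde U_j^{-1}\circ U_j$. $\square$

## 3. Time-changed Lévy models

The recovery of a clock from a time-changed process has been studied in several forms. Ané and Geman (2000) matched moments of the clock with those of the number of trades. Winkel (2001) considered pathwise recovery, and Sauri and Veraart (2017) recovered the law of the clock from the law of the subordinated process.

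Belomestny and Panov (2018) used the identity $f(x)=e^{2\mu x}f(-x)$ for the density of a normal variance-mean mixture to estimate $\mu$. We use the same identity in the opposite direction, to find $x$. In all these works the values of the process, and hence its margins, are available.

The closest identification result based on the copula alone concerns elliptical laws. Derumigny and Fermanian (2022) gave sufficient conditions under which an elliptical copula determines its generator, following a result on Gaussian copulas by Abdous, Genest and Rémillard (2005). That setting includes driftless Brownian motion with one common clock, and the unknown there is a function of one variable. In (1) the unknown is a measure in $d$ variables. The answer is also different, since without drift identification fails.

Theorem 4.2 is in the spirit of the correlation bound of Eberlein and Madan (2010), which motivated the question of Panov and Sirotkin. The fact that smoothing lowers a concave dependence function is known for Markov products, see Siburg and Strothmann (2021a, 2021b).

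## 4. Multidimensional subordinated processes

If $\mu_j\ne0$, multiply $X_j$ by $|\mu_j|/\sigma_j^2$ and $T_j$ by $\mu_j^2/\sigma_j^2$. If $\mu_j=0$, multiply $T_j$ by $\sigma_j^2$. These operations change no copula, and by Brownian scaling they reduce (1) to the case

$$\sigma_j=1,\qquad \mu_j\in\{-1,0,1\}.$$

We call such a model *standard* and consider only standard models from now on. Objects belonging to a second model carry a tilde.

Let $\gamma$ and $\eta$ be the drift and the Lévy measure of $T$, so that $\int(1\wedge|y|)\,\eta(dy)<\infty$. For $y\in\mathbb R_+^d$, let $K(y,\cdot)$ be the law of $(\mu_jy_j+\sqrt{y_j}Z_j)_{j\le d}$, where the $Z_j$ are independent standard normal variables. Write $MK=\int K(y,\cdot)M(dy)$.

If $P_s$ is the law of $T(s)$, then $X(s)$ has law $P_sK$. By Theorem 3.3 of Barndorff-Nielsen, Pedersen and Sato (2001), $X$ is a Lévy process whose Lévy measure $\nu$ is the restriction of $\eta K$ to $\mathbb R^d\setminus\{0\}$.

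A star will denote the coordinates $2,\dots,d$, as in $y=(y_1,y_*)$, $T_*$ and $K_*$. The normal density with mean $\mu_1t$ and variance $t$ equals $e^{\mu_1x}p(t,x)$, where

$$p(t,x)=\frac1{\sqrt{2\pi t}}\exp\Big(-\frac{x^2}{2t}-\frac{\mu_1^2t}{2}\Big).$$

**Lemma 4.1.**

*(i) Let $m\neq0$ be a measure on $(0,\infty)$ with $\int(1\wedge t)\,m(dt)<\infty$. On $\mathbb R\setminus\{0\}$, the function $k[m](x)=\int p(t,x)\,m(dt)$ is even, positive, real-analytic, decreasing in $|x|$, and $O(|x|^{-3})$ as $x\to0$. For given $\mu_1$, it determines $m$.*

*(ii) A probability measure $\pi$ on $\mathbb R_+^d$ is determined by $\pi K$. The same holds for $K_*$.*

*Proof.* (i) We have $p(t,x)\le C(1\wedge t)\max(1,|x|^{-3})$. Moreover, $k[m](x)$ is the Laplace transform, at $x^2$, of the image of $(2\pi t)^{-1/2}e^{-\mu_1^2t/2}m(dt)$ under $t\mapsto1/(2t)$. All claims follow.

(ii) The characteristic function of $\pi K$ at $\xi$ is the Laplace transform of $\pi$ at $z_j=\xi_j^2/2-i\mu_j\xi_j$. This transform is holomorphic for $\operatorname{Re}z_j>0$. Apply the identity theorem in one variable at a time. $\square$

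Let $M$ be $\eta$ or $P_s$. For a Borel set $B\subset\mathbb R^{d-1}$, define

$$m_B(A)=\int 1_A(y_1)K_*(y_*,B)\,M(dy),\quad A\subset(0,\infty),\qquad k_B=k[m_B],\qquad k=k_{\mathbb R^{d-1}}.$$

Then

$$(MK)(dx\times B)=e^{\mu_1x}k_B(x)\,dx\qquad\text{on }\mathbb R\setminus\{0\}.\tag{3}$$

We first compare the two Lévy copulas pointwise. Let $F$ be a positive Lévy copula of $T$. Put $V_j(a)=\nu\{|x_j|>a\}$, and define the Lévy copula $G$ of the absolute jumps of $X$ by

$$G\big(V_1(a_1),\dots,V_d(a_d)\big)=\nu\{|x_j|>a_j\text{ for all }j\},\qquad a\in(0,\infty)^d.$$

**Theorem 4.2.** *Fix $\mu$ and a positive Lévy copula $F$. The inequality $G\le F$ holds on the product of the ranges of the $V_j$, for every choice of marginal subordinators, if and only if $F$ is concave in each variable on $[0,\infty)^d$.*

*Proof.* Let $\varphi_j(t)=\mathbb P\{|\mu_jt+\sqrt tZ_j|>a_j\}$. The density of this absolute value is proportional to $\cosh(\mu_jx)e^{-x^2/(2t)}$, a family with strictly monotone likelihood ratio. Thus $\varphi_j$ increases strictly and continuously from 0 to 1.

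Take independent variables $Y_j$ with distribution functions $\varphi_j$, and put $A_j=\eta_j((Y_j,\infty))$. By Fubini's theorem, $V_j(a_j)=\mathbb EA_j$ and

$$G(\mathbb EA_1,\dots,\mathbb EA_d)=\int\prod_j\varphi_j(y_j)\,\eta(dy)=\mathbb E\,\eta\{y_j>Y_j\text{ for all }j\}=\mathbb EF(A_1,\dots,A_d).$$

Jensen's inequality, applied to one variable at a time, gives sufficiency.

For necessity, fix $0<u^-<u^+$, $u_*\in(0,\infty)^{d-1}$ and $\lambda\in(0,1)$. Choose $t$ with $\varphi_1(t)=\lambda$. For $N>t$, take

$$\eta_1=(u^+-u^-)\delta_t+u^-\delta_N,\qquad \eta_j=u_j\delta_N\quad(j\ge2).$$

As $N\to\infty$, the inequality $\mathbb EF(A)\le F(\mathbb EA)$ becomes

$$\lambda F(u^+,u_*)+(1-\lambda)F(u^-,u_*)\le F\big(\lambda u^++(1-\lambda)u^-,u_*\big).$$

Continuity extends this to the boundary, and the other variables are treated in the same way. $\square$

For instance, the Clayton Lévy copula $(\sum_ju_j^{-\delta})^{-1/\delta}$ is concave, so it always dominates $G$.

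## 5. Identification from the Lévy copula

**Definition 5.1.** The clock $T_1$ is *decoupled* if the restriction of $\eta$ to $\{y_1>0\}$ equals $\eta_1\otimes\pi$ for a probability measure $\pi$ on $\mathbb R_+^{d-1}$. The definition for $T_j$ is analogous.

In words, the size of a jump of $T_1$ says nothing about the simultaneous jumps of the other clocks. If $\eta_1$ is infinite, then necessarily $\pi=\delta_0$, because $\eta$ is finite away from the origin. So a clock of infinite activity is decoupled exactly when it is independent of the other clocks.

**Theorem 5.2.** *Let $X$ be a standard model with $\eta_j\ne0$ for all $j$.*

*(i) If $\mu_j\ne0$ and $T_j$ is not decoupled, then every standard model $\tilde X$ with the same Lévy copula as $X$ satisfies $\tilde\mu_j=\mu_j$ and $\tilde\nu_j=\nu_j$.*

*(ii) If the assumptions of (i) hold for all $j$, then every such model satisfies $\tilde\nu=\nu$ and $\tilde\eta=\eta$. In particular, the Lévy copula of $X$ determines the Lévy copula of $T$.*

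*(iii) If $\mu_j=0$ or $T_j$ is decoupled, then there is a standard model with the same Lévy copula as $X$ for which $\tilde\nu_j$ is not the image of $\nu_j$ under any map $x\mapsto cx$, $c>0$.*

The drift $\gamma$ of the clocks does not affect $\nu$, so it cannot be recovered from a Lévy copula.

**Examples.**

1. Panov and Sirotkin use two compound Poisson clocks with intensities $\lambda_j$, exponential jumps with rates $\theta_j$, and a Clayton Lévy copula with parameter $\delta$. A decoupled clock would make this copula linear in one variable on an interval, which it is not. Hence, for non-zero drifts, the Lévy copula of the returns determines $\delta$, $\lambda_j$, $\operatorname{sgn}\mu_j$ and $\theta_j\sigma_j^2/\mu_j^2$. Moreover, no Lévy measure $\eta$ outside this parametric family produces the same Lévy copula.

2. Let $T_j=S_j+a_jS_0$ with $a_j>0$ and independent subordinators $S_0,\dots,S_d$, as in Semeraro (2008). If $S_0$ has infinite activity, no clock is decoupled. Part (ii) then applies whenever all $\mu_j\ne0$.

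The proof rests on the following lemma.

**Lemma 5.3.** *Let $\mu,\tilde\mu\in\{-1,0,1\}$. Let $k_0,k_1,\tilde k_0,\tilde k_1$ be even, positive, real-analytic functions on $\mathbb R\setminus\{0\}$ that decrease in $|x|$ and are $O(|x|^{-3})$ at the origin. Put $f_i(x)=e^{\mu x}k_i(x)$ and $\tilde f_i(x)=e^{\tilde\mu x}\tilde k_i(x)$. Assume that $f_1$ is integrable and $k_1/k_0$ is not constant.*

*Let $g$ be an increasing homeomorphism of $\mathbb R$ with $g(0)=0$, which is $C^1$ outside the origin and satisfies*

$$f_i(x)=\tilde f_i(g(x))\,g'(x),\qquad x\ne0,\quad i=0,1.\tag{4}$$

*Then $g$ is odd and $\mu x=\tilde\mu g(x)$ for all $x$.*

*Proof.* By (4), $g'>0$ outside the origin. Define an increasing diffeomorphism $S$ of $(0,\infty)$ by

$$g(-S(x))=-g(x).$$

The functions $r=k_1/k_0$ and $\tilde r=\tilde k_1/\tilde k_0$ are even, and $r=\tilde r\circ g$ by (4). Hence

$$r(S(x))=r(-S(x))=\tilde r(-g(x))=r(x).\tag{5}$$

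Since $g'(-S(x))S'(x)=g'(x)$, equation (4) also gives

$$f_1(-S(x))S'(x)=\tilde f_1(-g(x))g'(x)=e^{-2\tilde\mu g(x)}f_1(x).$$

Therefore

$$f_1(S(x))\,S'(x)=e^{2\mu S(x)-2\tilde\mu g(x)}f_1(x),\qquad x>0.\tag{6}$$

It suffices to show that $S$ is the identity, because then $g$ is odd and (6) gives the claim.

Suppose that $S(x_0)\ne x_0$ for some $x_0$. The assumptions are symmetric in the two sets of functions, and exchanging them replaces $S$ by $g\circ S^{-1}\circ g^{-1}$. We may therefore assume $S(x_0)<x_0$. Put $x_{n+1}=S(x_n)$ and $J_n=[x_{n+1},x_n]$, so that $S$ maps $J_n$ onto $J_{n+1}$.

By (5), $\log r$ has the same oscillation $\omega$ on every $J_n$. We have $\omega>0$, since $r$ is analytic and not constant. As $k_0$ and $k_1$ are decreasing, summation over $J_0,\dots,J_{n-1}$ yields

$$n\omega\le\sum_{i=0}^1\log\frac{k_i(x_n)}{k_i(x_0)}\le C+6\log^+\frac1{x_n}.$$

Thus $x_n\to0$ exponentially fast. The function $\log\tilde r$ has oscillation $\omega$ on each $g(J_n)$, so the same argument shows that $g(x_n)\to0$ exponentially fast.

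On the other hand, (6) implies

$$\int_{J_{n+1}}f_1\ \ge\ e^{-2x_n-2g(x_n)}\int_{J_n}f_1 .$$

Since $\sum_n(x_n+g(x_n))<\infty$, the integrals $\int_{J_n}f_1$ are bounded away from zero. This contradicts the integrability of $f_1$. $\square$

*Proof (of Theorem 5.2).* We take $j=1$ and use (3) with $M=\eta$.

(i) We claim that $k_B/k$ is non-constant for some Borel set $B$ bounded away from the origin of $\mathbb R^{d-1}$. Otherwise Lemma 4.1(i) gives $m_B=c(B)\eta_1$ for every such $B$. For a set $A\subset(0,\infty)$ with $0<\eta_1(A)<\infty$, the probability measure $\pi_A=\eta(A\times\cdot)/\eta_1(A)$ then satisfies $\pi_AK_*(B)=c(B)$. So the probability measures $\pi_AK_*$ agree away from the origin, and hence everywhere. By Lemma 4.1(ii), $\pi_A$ does not depend on $A$. This means that $T_1$ is decoupled, contrary to the assumption.

Fix such a set $B$, and let $\tilde X$ have the same Lévy copula. Equality of the ranges gives $\tilde\eta_l\ne0$ for all $l$, so Lemma 2.3 provides maps $g_1,\dots,g_d$. By (3), relation (4) holds with

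$$g=g_1,\qquad k_0=k,\quad k_1=k_B,\qquad \tilde k_0=\tilde k,\quad \tilde k_1=\tilde k_{g_*(B)}.$$

The function $f_1$ is integrable because $\nu(\mathbb R\times B)<\infty$. Lemma 5.3 gives $\mu_1x=\tilde\mu_1g_1(x)$. Since $\mu_1=\pm1$ and $g_1$ increases, $\tilde\mu_1=\mu_1$ and $g_1$ is the identity.

(ii) All the $g_l$ are identities, so $\tilde\nu=\nu$ and $\tilde K=K$. By (3) and Lemma 4.1(i), $\tilde m_B=m_B$ for every Borel set $B$. Lemma 4.1(ii) then gives $\tilde\eta(A\times\cdot)=\eta(A\times\cdot)$ whenever $A\subset(0,\infty)$ and $\eta_1(A)<\infty$. Hence $\tilde\eta=\eta$ on $\{y_1>0\}$, and likewise on each $\{y_l>0\}$.

(iii) Let $\mu_1=0$, and fix $\alpha>1$. As a function of $t=x^2$, the density of $\operatorname{sgn}(Z_1)|Z_1|^\alpha$ is proportional to

$$t^{(1/\alpha-1)/2}\exp(-t^{1/\alpha}/2).$$

This is a product of completely monotone functions. By Bernstein's theorem, $\operatorname{sgn}(Z_1)|Z_1|^\alpha$ has the law of $\sqrt{R_\alpha}Z_1$ for a positive variable $R_\alpha$ independent of $Z_1$, and $\mathbb ER_\alpha=\mathbb E|Z_1|^{2\alpha}<\infty$.

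Let $\tilde\eta$ be the image of $\eta\otimes\operatorname{Law}(R_\alpha)$ under $(y,v)\mapsto(y_1^\alpha v,y_*)$. It is the Lévy measure of a subordinator, since $\mathbb E(1\wedge y_1^\alpha R_\alpha)\le C(1\wedge y_1)$. The corresponding $\tilde\nu$ is the image of $\nu$ under $x\mapsto(\operatorname{sgn}(x_1)|x_1|^\alpha,x_*)$, so the Lévy copula is unchanged. The only increasing homeomorphism that fixes 0 and maps $\nu_1$ to $\tilde\nu_1$ is $\tilde U_1^{-1}\circ U_1$, and here it is not linear.

Finally, let $\mu_1\ne0$ and let $T_1$ be decoupled. Choose $\tilde\eta_1\ne\eta_1$ with the same values of

$$\nu_1(\pm(0,\infty))=\int\Phi(\pm\mu_1\sqrt t)\,\eta_1(dt),$$

where $\Phi$ is the normal distribution function. If $\eta_1$ is infinite, take $2\eta_1$. If it is finite, note that $\Phi(\mu_1\sqrt t)$ is continuous and strictly monotone. So both a one-point and a two-point measure with these values exist, and at least one of them differs from $\eta_1$.

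Replace $\eta_1\otimes\pi$ by $\tilde\eta_1\otimes\pi$ and keep $\eta$ on $\{y_1=0\}$. Applying $\tilde U_1^{-1}\circ U_1$ to the first coordinate maps $\nu$ to $\tilde\nu$, so the Lévy copula is unchanged. By Lemma 4.1(i), $\tilde\nu_1\ne\nu_1$. Both densities satisfy $f(x)=e^{2\mu_1x}f(-x)$, which excludes a rescaling with $c\neq1$. $\square$

**Remark 5.4.** Without drift, the Lévy copula of the clocks is in general not determined either. Let $\mu=0$ and apply the power construction to every coordinate. This gives clocks with Lévy copulas $F_\alpha$, all of which produce the same Lévy copula of $X$.

Since $R_\alpha^{1/\alpha}|Z_1|^{2/\alpha}$ has the law of $Z_1^2$, we have $R_\alpha^{1/\alpha}\to Z_1^2$ in law as $\alpha\to\infty$, and

$$\mathbb P\{R_\alpha^{1/\alpha}>t\}\le\mathbb P\{Z_1^2>t\}\big/\mathbb P\{|Z_1|>1\}.$$

By dominated convergence, the tail integrals of the new clocks at $(a_j^{2\alpha})_j$ converge to those of the absolute jumps of $X$ at $(a_j)_j$. The Lipschitz property then gives $F_\alpha\to G$ on the domain of $G$. For a common gamma clock, for example, $F=\min_ju_j$ whereas $G<\min_ju_j$. A similar power indeterminacy is known in duration models, see Ridder (1990).

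## 6. Identification from the ordinary copula

The margins of $X(s)$ are continuous if and only if all $T_j(s)>0$ almost surely, that is, each clock has positive drift or infinite activity. In this case $C_s$ is unique.

**Theorem 6.1.** *Let $X$ and $\tilde X$ be standard models with continuous margins. Suppose that $X(s)$ and $\tilde X(\tilde s)$ have the same copula for some $s,\tilde s>0$.*

*(i) If $\mu_j\ne0$ and $T_j$ is not independent of the other clocks, then $\tilde\mu_j=\mu_j$ and $\tilde X_j(\tilde s)$ has the same law as $X_j(s)$.*

*(ii) If this holds for all $j$, then $\tilde T(\tilde s)$ has the same law as $T(s)$. Equivalently, $\tilde s\tilde\gamma=s\gamma$ and $\tilde s\tilde\eta=s\eta$.*

Taking $\tilde X=X$ shows that, if the assumption of (i) holds for even one $j$, the copulas $C_s$, $s>0$, are pairwise distinct.

A Lévy copula records the signs of the jumps, but an ordinary copula does not show where the origin lies. The next lemma uses infinite divisibility to locate it. By rescaling time we assume $s=\tilde s=1$, write $T$ for $T(1)$, and use (3) with $M=P_1$. For $x\ne0$, put

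$$\Pi_x(A)=\frac{\mathbb E[p(T_1,x)1_A(T_*)]}{k(x)},\qquad r(x)=\int e^{-|y_*|}\,\Pi_x(dy_*),$$

where $|y_*|=y_2+\dots+y_d$. Thus $\Pi_x$ is the conditional law of $T_*$ given $X_1(1)=x$, and

$$\Pi_xK_*(B)=k_B(x)/k(x).\tag{7}$$

**Lemma 6.2.** *Suppose that $T_1>0$ almost surely and that $T_1$ is not independent of $T_*$. Then there is no $z\ne0$ such that $r(x)\to r(z)$ as $x\to0$. In particular, $r$ is not constant.*

*Proof.* Let $m(dt)=\mathbb E[e^{-|T_*|};T_1\in dt]$ and $h=k[m]$, so that $r=h/k$. Put $c=\mathbb Ee^{-|T_*|}$. The Lévy–Khintchine formula gives, for $v\ge0$,

$$\mathbb Ee^{-vT_1}=c^{-1}\,\mathbb E\big[e^{-vT_1-|T_*|}\big]\,\exp\Big\{-\int(1-e^{-vy_1})(1-e^{-|y_*|})\,\eta(dy)\Big\}.$$

The last factor is the Laplace transform of a compound Poisson law $N$. We have $N\ne\delta_0$, because $\eta\{y_1>0,\ y_*\ne0\}=0$ would imply independence. So $T_1$ has law $c^{-1}m*N$.

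The measures $p(t,x)\,dx$, completed by $\delta_0$ at $t=0$, form a convolution semigroup. Hence

$$k(x)=\int h(x-w)\,q(dw),\qquad q(dw)=c^{-1}\Big(N(\{0\})\,\delta_0(dw)+\int_{t>0}p(t,w)N(dt)\,dw\Big).\tag{8}$$

The measure $q$ is finite and symmetric, and $q(\mathbb R\setminus\{0\})>0$. Write $h(x)=\int e^{-\theta x^2}\lambda(d\theta)$, where $\lambda$ is a measure on $(0,\infty)$ of total mass $h(0)\in(0,\infty]$. Define

$$\ell=q(\{0\})+\int_{w\ne0}\frac{h(w)}{h(0)}\,q(dw).$$

For $z,w\neq0$,

$$\frac{h(z+w)+h(z-w)}2=\int e^{-\theta(z^2+w^2)}\cosh(2\theta zw)\,\lambda(d\theta)>\int e^{-\theta z^2}e^{-\theta w^2}\lambda(d\theta)\ge\frac{h(z)h(w)}{h(0)}.$$

The last step is Chebyshev's inequality for two decreasing functions of $\theta$, and it is trivial if $h(0)=\infty$. Integrating against $q$ and using (8), we obtain

$$1/r(z)>\ell\qquad\text{for all }z\ne0.\tag{9}$$

Next, $h$ is integrable, and (8) gives

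$$\frac{\int_{-a}^ak}{\int_{-a}^ah}=\int\frac{\int_{w-a}^{w+a}h}{\int_{-a}^ah}\,q(dw).$$

The integrand is at most 1, since $h$ is even and decreasing in $|x|$. It equals 1 at $w=0$, and for $w\ne0$ it tends to $h(w)/h(0)$ as $a\downarrow0$. So the left side tends to $\ell$. If $r(x)\to r(z)$ as $x\to0$, the left side also tends to $1/r(z)$, contradicting (9). $\square$

*Proof (of Theorem 6.1).* Take $j=1$. The marginal distribution functions $H_l,\tilde H_l$ are continuous and strictly increasing. So the maps $g_l=\tilde H_l^{-1}\circ H_l$ are increasing homeomorphisms, and together they send the law of $X(1)$ to that of $\tilde X(1)$. Put $g=g_1$ and $b=g^{-1}(0)$. Outside $\{0,b\}$ the map $g$ is $C^1$, and (3) gives

$$e^{\mu_1x}k_B(x)=e^{\tilde\mu_1g(x)}\,\tilde k_{g_*(B)}(g(x))\,g'(x)\qquad\text{for every Borel set }B.\tag{10}$$

Let $z(x)=g^{-1}(-g(x))$. If $x,z(x)\notin\{0,b\}$, then (10) and evenness show that $k_B/k$ takes the same value at $x$ and $z(x)$, for every $B$. By (7) and Lemma 4.1(ii), $\Pi_x=\Pi_{z(x)}$.

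Suppose that $b\ne0$. Then $z(0)\notin\{0,b\}$, and $r(x)=r(z(x))\to r(z(0))$ as $x\to0$. This contradicts Lemma 6.2, so $g(0)=0$.

Since $r$ is not constant, neither is $x\mapsto\Pi_x$. By (7) and Lemma 4.1(ii), some ratio $k_B/k$ is not constant. Lemma 5.3 now applies to (10), and shows that $\tilde\mu_1=\mu_1$ and that $g$ is the identity. This proves (i).

Under (ii), all the $g_l$ are identities and $\tilde K=K$. Thus $\tilde P_1K=P_1K$, and Lemma 4.1(ii) gives $\tilde P_1=P_1$. $\square$

**Remark 6.3.** The drift condition cannot be dropped in Theorem 6.1. We construct a counterexample with $d=2$ and $\mu=0$.

Let $e_\theta$ be the exponential law with rate $\theta^2/2$. If $T_1$ has this law, then $\mathbb P\{\sqrt{T_1}|Z_1|>x\}=e^{-\theta x}$. Laplace transforms show that $e_\theta=e_1*b_\theta$, where $b_\theta=\theta^2\delta_0+(1-\theta^2)e_\theta$ is a signed measure of mass one.

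Put $w=\delta_0+(1+t)^{-3/2}dt$, so that $w*w\le Cw$. The signed measures dominated by a multiple of $w$ form a Banach algebra under convolution, with norm equivalent to the least such multiple. The probability measure $b=\int_0^1b_\theta\,d\theta$ is comparable to $w$ from both sides. For $\tau>0$, define

$$A_\tau=\sum_{n\ge0}e^{-\tau}\frac{\tau^n}{n!}\,b_{1+n},\qquad B_\tau=\int_0^1\sum_{n\ge0}e^{-\theta\tau}\frac{(\theta\tau)^n}{n!}\,b_{\theta+n}\,d\theta .$$

We have $b_1=\delta_0$, $b_\theta\ge0$ for $\theta\le1$, and $\|b_\theta\|\le C\theta^4$ for $\theta\ge1$. Hence $A_\tau\to\delta_0$ and $B_\tau\to b$ in norm as $\tau\to0$. For small $\tau$, therefore, $\tilde b=A_\tau^{-1}*B_\tau$ is a probability measure comparable to $w$. The law $\tilde e=e_1*A_\tau$ is a mixture of exponential laws, so it is infinitely divisible (Steutel, 1967). Set

$$P_1=(e_1\otimes e_1)*\big((1-\varepsilon)\delta_0+\varepsilon\,b\otimes b\big),\qquad \tilde P_1=(\tilde e\otimes e_1)*\big((1-\varepsilon)\delta_0+\varepsilon\,\tilde b\otimes b\big).$$

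For $\beta=b\otimes b$ or $\tilde b\otimes b$ we have $\beta*\beta\le C\beta$. So $\sum_{n\ge1}(-1)^{n+1}t^n\beta^{*n}/n$ is a positive measure for small $t=\varepsilon/(1-\varepsilon)$, and the second factors above are compound Poisson laws. Thus $P_1$ and $\tilde P_1$ are infinitely divisible laws on $(0,\infty)^2$, and their coordinates are dependent.

Let $\phi(x)=x+\tau(1-e^{-x})$. The mixing laws $e_1$ and $e_1*b$ give the tails $e^{-x}$ and $\int_0^1e^{-\theta x}d\theta$. The laws $\tilde e$ and $\tilde e*\tilde b=e_1*B_\tau$ give the same tails with $x$ replaced by $\phi(x)$. Hence $X(1)$ and $\tilde X(1)$ have the same copula, while their first margins are related by a non-linear map.

## 7. Statistical analysis

Suppose that we know only the coordinatewise ranks $R_{ij}$ of the increments $X(i)-X(i-1)$, $i\le n$. This is the case, for instance, when each coordinate is recorded through an unknown increasing distortion. The parameter is $\vartheta=(\mu,P)$, where $P$ is the law of $T(1)$. Let $C^\vartheta$ be the copula of $X(1)$, and let $Q_j$ be its marginal quantile functions.

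For $m\in\mathbb N$, let $\Theta_m$ consist of the pairs $(\mu,P)$ such that $\mu\in\{-1,1\}^d$ and $P$ is an infinitely divisible law on $(0,\infty)^d$ with $\int\sum_j|\log y_j|\,dP\le m$. This set is compact under weak convergence. The map $\vartheta\mapsto C^\vartheta$ is continuous on it in the uniform norm, because $PK$ depends continuously on $P$ and has continuous margins. Put

$$\widehat C_n(u)=\frac1n\sum_{i=1}^n1\{R_{ij}\le nu_j\text{ for all }j\},\qquad \varepsilon_n=\sqrt{\frac{\log n}n}.$$

Take the least $m$ for which some $\vartheta\in\Theta_m$ satisfies $\|C^\vartheta-\widehat C_n\|_\infty<\varepsilon_n$. Let $\widehat\vartheta_n=(\widehat\mu_n,\widehat P_n)$ be the first such element in a fixed dense sequence of $\Theta_m$. If there is no such $m$, use a fixed default value. Denote the corresponding quantile functions by $\widehat Q_{j,n}$.

**Theorem 7.1.** *Let $X$ be a standard model such that, for every $j$, we have $\mu_j\ne0$, $T_j(1)>0$ almost surely, $\mathbb E|\log T_j(1)|<\infty$, and $T_j$ is not independent of the other clocks. Then, almost surely, $\widehat\mu_n=\mu$ for large $n$ and $\widehat P_n\to P$ weakly. Moreover, for each $j$ and all $u\in(0,1)$ outside a countable set,*

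$$\widehat Q_{j,n}(u)-Q_j(u)=O\big(n^{-1/2}(\log n)^{5/2}\big)\qquad\text{almost surely.}$$

By Theorem 8.7 of Sato (1999), the Lévy measures of $\widehat P_n$ then converge to $\eta$ on all $\eta$-continuity sets bounded away from the origin. The proof takes three steps.

### 7.1. Step 1. Consistency

We have $\|\widehat C_n-C^\vartheta\|_\infty=O(\sqrt{\log\log n/n})$ almost surely (Deheuvels, 1979). We work on this event, and constants may depend on the outcome. Choose $m_0$ with $\vartheta\in\Theta_{m_0}$. For large $n$ the true parameter satisfies the defining inequality, so

$$\widehat\vartheta_n\in\Theta_{m_0},\qquad\|C^{\widehat\vartheta_n}-C^\vartheta\|_\infty\le2\varepsilon_n.\tag{11}$$

Every limit point of $\widehat\vartheta_n$ has the copula $C^\vartheta$, and so equals $\vartheta$ by Theorem 6.1. Compactness gives $\widehat\vartheta_n\to\vartheta$.

### 7.2. Step 2. An inversion formula

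Take $j=1$, and write $H$ and $Q$ for the distribution and quantile functions of $X_1(1)$. The proof of Theorem 6.1 shows that $\Pi_xK_*$ depends on $x$. Hence there is $v\in(0,1)^{d-1}$ such that $k_B/k$ is not constant for $B=\prod_{l\ge2}(-\infty,Q_l(v_l)]$. Put

$$D(u)=C^\vartheta(u,v),\qquad\rho(u)=H(-Q(u)).$$

For $x\ne0$, formula (3) gives $D'(H(x))=k_B(x)/k(x)$, which is even in $x$. Thus, for $u\ne H(0)$,

$$D'(\rho(u))=D'(u),\qquad\rho'(u)=-e^{-2\mu_1Q(u)}.\tag{12}$$

By analyticity, $D''$ has at most countably many zeros. Fix a point $u\ne H(0)$ with $D''(u)\ne0$. Differentiating the first identity in (12) shows that $D''(\rho(u))\ne0$ and

$$Q(u)=\frac{\mu_1}2\log\Big(-\frac{D''(\rho(u))}{D''(u)}\Big).\tag{13}$$

### 7.3. Step 3. The rate

Let $H_n,Q_n,D_n,\rho_n$ be the same objects for $\widehat\vartheta_n$, with the same $v$. By Step 1, $Q_n\to Q$ locally uniformly and $\rho_n(u)\to\rho(u)$.

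On small complex discs around $\pm Q(u)$ we have $\operatorname{Re}z^2\ge c>0$, so $|p(t,z)|$ is bounded uniformly in $t>0$. By (3), the functions $H_n$ and $D_n\circ H_n$ extend holomorphically to these discs with a bound independent of $n$. Vitali's theorem gives $H_n\to H$ locally uniformly there.

Since $H'(\pm Q(u))>0$, for large $n$ the $H_n$ are injective on fixed smaller discs. By Rouché's theorem, the images contain fixed discs around $u$ and $\rho(u)$. On these discs, shrunk if necessary, $Q_n$ extends holomorphically. Hence so does $\Delta_n=D_n-D$, with a uniform bound. On the real diameters, $|\Delta_n|\le2\varepsilon_n$ by (11).

On the discs of half the radius, the Taylor polynomial of $\Delta_n$ of degree $N=\lceil\log_2(1/\varepsilon_n)\rceil$ has error $O(2^{-N})=O(\varepsilon_n)$. So this polynomial is $O(\varepsilon_n)$ on their real diameters. Apply Bernstein's inequality to the polynomial and Cauchy's estimates to the remainder. On fixed real neighbourhoods of $u$ and $\rho(u)$, we obtain

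$$\Delta_n'=O(\varepsilon_n\log n),\qquad\Delta_n''=O(\varepsilon_n\log^2n).\tag{14}$$

The first identity in (12), applied to both models, gives

$$D'(\rho_n(u))-D'(\rho(u))=\Delta_n'(u)-\Delta_n'(\rho_n(u)).$$

As $D''(\rho(u))\ne0$, it follows that $\rho_n(u)-\rho(u)=O(\varepsilon_n\log n)$. Together with (14), this shows that $D_n''(u)-D''(u)$ and $D_n''(\rho_n(u))-D''(\rho(u))$ are both $O(\varepsilon_n\log^2n)$. In particular, (13) applies to the estimated model for large $n$, and it yields $Q_n(u)-Q(u)=O(\varepsilon_n\log^2n)$. Theorem 7.1 is proved. $\square$

### 7.4. Further research

Without drift, neither the Lévy copula nor a single $C_s$ identifies the model in general. We do not know whether the whole family $(C_s)_{s>0}$ does so when no clock is independent of the others.

The estimator above is theoretical. Its rate is not claimed to be uniform in the model, and no rate is proved for the law of the clocks. It would be useful to turn (13), or its analogue for the Lévy copula estimator of Bücher and Vetter (2013), into a practical procedure.

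## References

Abdous, B., Genest, C. and Rémillard, B. (2005). Dependence properties of meta-elliptical distributions. In *Statistical Modeling and Analysis for Complex Data Problems*, 1–15. Springer.

Ané, T. and Geman, H. (2000). Order flow, transaction clock, and normality of asset returns. *J. Finance* **55**, 2259–2284.

Barndorff-Nielsen, O. E., Pedersen, J. and Sato, K. (2001). Multivariate subordination, self-decomposability and stability. *Adv. Appl. Probab.* **33**, 160–187.

Belomestny, D. and Panov, V. (2018). Semiparametric estimation in the normal variance-mean mixture model. *Statistics* **52**. arXiv:1705.07578.

Bücher, A. and Vetter, M. (2013). Nonparametric inference on Lévy measures and copulas. *Ann. Statist.* **41**, 1485–1515.

Cont, R. and Tankov, P. (2004). *Financial Modelling with Jump Processes*. Chapman & Hall/CRC.

Deheuvels, P. (1979). La fonction de dépendance empirique et ses propriétés. *Acad. Roy. Belg. Bull. Cl. Sci.* **65**, 274–292.

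Derumigny, A. and Fermanian, J.-D. (2022). Identifiability and estimation of meta-elliptical copula generators. *J. Multivariate Anal.* **190**. arXiv:2106.12367.

Eberlein, E. and Madan, D. (2010). On correlating Lévy processes. *J. Risk* **13**, 3–16.

Kallsen, J. and Tankov, P. (2006). Characterization of dependence of multidimensional Lévy processes using Lévy copulas. *J. Multivariate Anal.* **97**, 1551–1572.

Panov, V. and Sirotkin, I. (2015). Series representations for bivariate time-changed Lévy models. arXiv:1503.02214.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Rev. Econom. Stud.* **57**, 167–181.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Sauri, O. and Veraart, A. E. D. (2017). On the class of distributions of subordinated Lévy processes and bases. *Stochastic Process. Appl.* **127**. arXiv:1505.00186.

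Semeraro, P. (2008). A multivariate variance gamma model for financial applications. *Int. J. Theor. Appl. Finance* **11**, 1–18.

Siburg, K. F. and Strothmann, C. (2021a). A Markov product for tail dependence functions. *J. Math. Anal. Appl.* **498**. arXiv:2003.09636.

Siburg, K. F. and Strothmann, C. (2021b). Stochastic monotonicity and the Markov product for copulas. *J. Math. Anal. Appl.* **503**.

Steutel, F. W. (1967). Note on the infinite divisibility of exponential mixtures. *Ann. Math. Statist.* **38**, 1303–1305.

Winkel, M. (2001). The recovery problem for time-changed Lévy processes. MaPhySto Research Report 2001-37.
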